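\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp error bounds for interchange algorithms\\ in column subset selection}
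\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $R$-interchange algorithm looks for $k$ columns of large volume in a real matrix by swapping
up to $R$ columns at a time, starting from any $k$ independent columns. The case $R=1$ is the
swap phase of Gu-Eisenstat strong rank-revealing QR. For full column-rank matrices with
singular values at least one, Ipsen and Saibaba bounded its relative error in the log-volume by
50 percent, compared to 37 percent for QR with column pivoting. For the same matrices, and swaps
without a relaxation factor, we derive an explicit bound for every $R$. For $R=1$ it equals
$\frac12-\frac{1+o(1)}{\sqrt{k}\log k}$, and is attained whenever a Hadamard matrix of order $k$
exists. For general $R$ it is attained in the limit $k\to\infty$. The worst-case error tends to
50 percent if $R=o(k)$, and for large $k$ it exceeds 37 percent as long as $R\le k/5$.
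A bound on the absolute error in terms of the condition number is sharp in the same sense.
For matrices that may be rank-deficient, we determine the worst-case absolute error up to $o(k)$,
provided $R/\log k$ tends to zero or to infinity. The first case is governed by Hadamard's
maximal determinant problem, and the second by a binomial coefficient.
\end{abstract}

\section{Introduction}
Rank-revealing factorizations \cite{GuEis96,GuMir04}, cross approximation \cite{Gor10}, and
maximum entropy sampling \cite{LiXie} all call for $k$ columns of a matrix that span a large
volume. Two heuristics dominate. A greedy algorithm, such as Businger-Golub QR with column
pivoting \cite{BusGo65}, adds one column at a time. An interchange algorithm, such as
Gu-Eisenstat QR \cite{GuEis96}, swaps columns for as long as the volume grows.

Ipsen and Saibaba \cite{IS26} compare the two by means of the classical bounds for submodular
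functions \cite{NWF78}. If the matrix has full column rank and no singular value below one, then
the relative error in the log-volume is at most $1/e$ for column pivoting, and at most
$(k-1)/(2k-1)$ for interchanges from an arbitrary start. Their cases of equality are matrices with
orthonormal columns, where the error and the optimal log-volume both vanish. This leaves open
whether interchanges can really lose half of the log-volume, and whether swapping several columns
at once would help.

We answer both questions with sharp bounds for algorithms that swap up to $R$ columns at a time.
The main tool is a lower bound on the average squared volume after a swap. It is stronger than
what submodularity provides, and it holds with equality for a family of matrices built from an
orthogonal matrix. A Hadamard matrix makes all single swaps equally good, and a random orthogonal
matrix leaves no swap of any size much better than average.

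For rank-deficient matrices, averaging is no longer sharp if $R$ is small compared to $\log k$.
There are then so many submatrices that some swap must be far better than average.

\subsection{Contributions}
The results concern interchanges from an arbitrary start. Except in item~4, they assume that no
relaxation factor is used. Items~2 and~3 assume full column rank and singular values at least one.
\begin{enumerate}
\item We derive a sharp lower bound on the average squared volume over all swaps of $j$ columns
between two sets of $k$ columns (Theorem~\ref{t_avg}).
\item We bound the relative error for every $R$ (Theorem~\ref{t_rel}). For Gu-Eisenstat QR the
bound is $\frac12-\frac{1+o(1)}{\sqrt k\log k}$, and it is the exact worst case whenever a Hadamard
matrix of order $k$ exists (Theorem~\ref{t_one}). A $16\times16$ matrix already produces an error
above 39 percent (Example~\ref{ex_8}).
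\item We determine the limit of the worst-case relative error as $k\to\infty$ and $R/k\to\alpha$
(Theorem~\ref{t_lim}). It equals 50 percent for $\alpha=0$, and exceeds 37 percent for
$\alpha=1/5$ (Example~\ref{ex_5}).
\item For full column-rank matrices with condition number at most $\kappa$, and a relaxation
factor $1\le\eta<\kappa$, we determine the worst-case absolute error up to
$O(\kappa\sqrt{k\log k})$ (Theorem~\ref{t_kappa}). For fixed $\kappa,\eta$ and $R=o(k)$ it equals
$\frac k2\log(\eta(\kappa+1/\kappa)-1)-o(k)$.
\item For general matrices, we determine the worst-case absolute error up to $o(k)$ if $R/\log k$
tends to zero or to infinity (Theorem~\ref{t_gen}). It is $\frac k2\log(k/R)+o(k)$ for
$1\ll R\ll\log k$, but $\frac k2\log(ek/R)+o(k)$ for $\log k\ll R\ll k$. Here a start from column
pivoting does not improve the worst case.
\end{enumerate}

\subsection{Overview}
After stating the algorithm (Section~\ref{s_alg}), we bound the average volume after a swap and
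construct the extremal matrices (Section~\ref{s_avg}). Then we determine the errors for full
column-rank matrices (Section~\ref{s_full}) and for general matrices (Section~\ref{s_gen}), and
list the cases that remain open (Section~\ref{s_future}). Appendix~\ref{s_app} contains the
deferred proofs.

\subsection{Notation}
Let $\m X\in\real^{m\times n}$, and let $1\le R<k\le\rank(\m X)$ be integers with $k<n$.
The columns of $\m X$ indexed by a set $\cS$ form the matrix $\m X_{\cS}$. We write $\m Q_{\cI\cJ}$
for the submatrix of $\m Q$ with rows $\cI$ and columns $\cJ$, and $\m A[\cS]$ for a principal
submatrix. The volume is
\[ \vol(\m X_\cS)\equiv\sqrt{\det(\m X_\cS^T\m X_\cS)},\qquad \vol(\m X_\emptyset)\equiv1. \]
The set $\cS^*$ maximizes the volume among all sets of $k$ columns, and the \emph{absolute error}
of a set $\cS$ of $k$ columns is
\[ \operatorname{err}(\cS)\equiv\log\vol(\m X_{\cS^*})-\log\vol(\m X_\cS). \]
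Logarithms are natural. If $\rank(\m X)=n$, the singular values are
$\sigma_1(\m X)\ge\dots\ge\sigma_n(\m X)>0$, and $\kappa_2(\m X)\equiv\sigma_1(\m X)/\sigma_n(\m X)$.
The Frobenius norm is $\|\cdot\|_F$, the sum of the singular values is $\|\cdot\|_*$, and the
Loewner order is $\preceq$. A Hadamard matrix of order $k$ is a matrix
$\m H\in\{\pm1\}^{k\times k}$ with $\m H^T\m H=k\m I$.

\section{Interchange algorithms}\label{s_alg}
We state the algorithm (Section~\ref{s_algo}), and review what is known about its accuracy
(Section~\ref{s_exist}).

\subsection{Swapping up to $R$ columns}\label{s_algo}
Algorithm~\ref{alg_R} is the $R$-interchange algorithm of \cite[Section 5]{NWF78}, applied to the
volume and equipped with a relaxation factor. For $R=1$ it is the version of Gu-Eisenstat QR
analyzed in \cite[Section 5]{IS26}.

\begin{algorithm}[ht]
\caption{Conceptual $R$-interchange algorithm for the volume}\label{alg_R}
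\begin{algorithmic}[1]
\REQUIRE $\m X\in\real^{m\times n}$, $1\le R<k\le\rank(\m X)$, relaxation factor $\eta\ge1$
\STATE Choose any $\cS$ with $|\cS|=k$ and $\vol(\m X_\cS)>0$
\WHILE{some $\cT$ with $|\cT|=k$ and $|\cT-\cS|\le R$ has
$\vol(\m X_\cT)>\eta^{|\cT-\cS|}\vol(\m X_\cS)$}
\STATE $\cS=\cT$
\ENDWHILE
\RETURN $\cS$
\end{algorithmic}
\end{algorithm}

Since the start is arbitrary, the possible outputs are exactly the sets of $k$ independent columns
that admit no swap in line~2.

\subsection{Existing work}\label{s_exist}
For non-decreasing submodular functions that vanish on the empty set, and $R$ dividing $k$,
Nemhauser, Wolsey and Fisher bound the relative error of the $R$-interchange algorithm by
$(k-R)/(2k-R)$ \cite[Theorem 5.1]{NWF78}. Their extremal examples are location problems.
The case $R=1$ is applied to the log-volume in \cite[Theorem 5.1]{IS26}, and extended to $\eta>1$
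in \cite[Theorem 5.3]{IS26}. The greedy bound of \cite{IS26} is extended to blocks of columns in
\cite{HMS26}.

For $R=1$ and $\eta=1$, the absolute error is at most $\frac k2\log k$. This is shown in
\cite{Gor10} for matrices with $k$ rows, where Hadamard matrices attain the bound, and in
\cite{LiXie} for general matrices. The first part of Theorem~\ref{t_gen} extends it to $R>1$.
Bounds of order $k\log k$ for local search in more general settings are given in
\cite{ALOVV,AV21}. The idea of summing over all swaps between $\cS$ and $\cS^*$, and comparing the
coefficients of the resulting bivariate polynomial, appears in \cite{ALOVV}.
Hadamard matrices with graded rows serve as hard instances for column pivoting in \cite{DEFM15}.

Two of our techniques come from other areas. Lemma~\ref{l_dec} rests on the convexity of norms
along group orbits, as in \cite{KN79}. Appendix~\ref{a_low} adapts arguments for scale-sensitive
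dimensions: the counting of shattered sets along a splitting tree \cite{ABCH97,MV03}, approximation
at the exact shattering scale \cite{BL98}, and the use of many scales to avoid logarithmic
losses \cite{RV06}.

\section{The average volume after a swap}\label{s_avg}
After introducing the function that appears in all of our bounds (Section~\ref{s_phi}), we bound
the average squared volume from below (Section~\ref{s_low}), and construct matrices for which no
swap is much better than this bound (Section~\ref{s_con}).

\subsection{A hypergeometric mean}\label{s_phi}
\begin{definition}\label{d_phi}
For $1\le j\le k$ and $0\le\theta\le1$, let
\[ \phi_{k,j}(\theta)\equiv
\left(\binom kj^{-1}\sum_{i=0}^{j}\binom ji\binom{k-j}i\theta^i\right)^{1/j}. \]
That is, $\phi_{k,j}(\theta)^j$ is the mean of $\theta^{|\cJ-\cI|}$ over all
$\cI,\cJ\subset\{1,\dots,k\}$ with $|\cI|=|\cJ|=j$.
\end{definition}

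In particular, $\phi_{k,1}(\theta)=\theta+(1-\theta)/k$, $\phi_{k,k}(\theta)=1$, and
$\phi_{k,j}(0)=\binom kj^{-1/j}$.

\begin{lemma}\label{l_phi}
The value $\phi_{k,j}(\theta)$ is non-decreasing in $\theta$ and in $j$, and non-increasing in $k$.
Furthermore,
\begin{equation}\label{e_phi}
\theta\le\theta^{1-j/k}\le\phi_{k,j}(\theta)\le\theta+(1-\theta)j/k.
\end{equation}
If $k\to\infty$ and $j/k\to\alpha$, then $\phi_{k,j}(\theta)\to\Phi_\alpha(\theta)$ for
$0<\theta\le1$. Here $\Phi_0(\theta)\equiv\theta$, $\Phi_1(\theta)\equiv1$, and for $0<\alpha<1$
the continuous function $\Phi_\alpha$ is given, with $\nu\equiv(1-\alpha)/\alpha$, by
\begin{equation}\label{e_Phi}
\Phi_\alpha\!\left(\frac{(1-r)^2}{(1+\nu r)(1+r/\nu)}\right)=\frac1{(1+\nu r)(1+r/\nu)^\nu},
\qquad 0\le r<1.
\end{equation}
\end{lemma}

\begin{proof} See Appendix~\ref{a_phi}. \end{proof}

\subsection{A lower bound for the average}\label{s_low}
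Partition a symmetric positive semidefinite matrix $\m A\in\real^{2k\times2k}$ into $k\times k$
blocks $\m A_{11},\m A_{12},\m A_{21},\m A_{22}$. A set $\cT$ has \emph{type} $j$ if it consists of
$k-j$ indices from $\{1,\dots,k\}$ and $j$ indices from $\{k+1,\dots,2k\}$. Let $\mu_j(\m A)$ be
the mean of $\det(\m A[\cT])$ over the $\binom kj^2$ sets of type $j$, and let
\begin{equation}\label{e_ab}
a\equiv\det(\m A_{11})^{1/k},\qquad b\equiv\det(\m A_{22})^{1/k}.
\end{equation}

Lemma~\ref{l_dec} below shows that, in bounding $\mu_j$, we may assume that $\m A$ is the Gram
matrix of $k$ mutually orthogonal pairs of columns.

\begin{lemma}\label{l_dec}
Let $\lambda\m I\preceq\m A\preceq\Lambda\m I$ with $\lambda>0$. There is a matrix $\hat{\m A}$
with $\lambda\m I\preceq\hat{\m A}\preceq\Lambda\m I$ whose four blocks are diagonal, which has the
same values $a$ and $b$ as $\m A$, and which satisfies $\mu_j(\hat{\m A})\le\mu_j(\m A)$ for all $j$.
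\end{lemma}

\begin{proof}
Denote by $C(\cdot)$ the $k$th compound matrix, whose entries are the minors of order $k$, and by
$\m\Pi_j$ the coordinate projector onto the sets of type $j$. In this proof, block diagonal means
having two diagonal blocks of order $k$. If $\m G$ is block diagonal, then $C(\m G)$ commutes with
$\m\Pi_j$. Thus, for any $\m B\succeq\m 0$,
\begin{equation}\label{e_trace}
\binom kj^2\mu_j(\m G^T\m B\m G)=\trace\left(\m\Pi_jC(\m B)\m\Pi_j\,C(\m G\m G^T)\right).
\end{equation}
From a singular value decomposition
$\m A_{11}^{-1/2}\m A_{12}\m A_{22}^{-1/2}=\m U\m\Sigma\m V^T$ we get $\m A=\m G^T\m B\m G$, where
\[ \m B\equiv\begin{bmatrix}\m I&\m\Sigma\\ \m\Sigma&\m I\end{bmatrix},\qquad
\m G\equiv\diag(\m U^T\m A_{11}^{1/2},\m V^T\m A_{22}^{1/2}). \]
Keep $\m B$ fixed, set $\m Z\equiv\m G\m G^T$, and denote the right side of (\ref{e_trace}) by
$f_j(\m Z)$. The two diagonal blocks of $\m Z$ have determinants $a^k$ and $b^k$, and the bounds on
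$\m A$ are equivalent to
\begin{equation}\label{e_Z}
\lambda\m B^{-1}\preceq\m Z\preceq\Lambda\m B^{-1}.
\end{equation}

We make $\m Z$ diagonal with the help of the geometric mean of positive definite matrices,
\[ \m Z\#\m W\equiv\m Z^{1/2}(\m Z^{-1/2}\m W\m Z^{-1/2})^{1/2}\m Z^{1/2}. \]
This mean is symmetric in its arguments, monotone in each of them, commutes with congruences, and
satisfies $\m Z\#\m W\preceq(\m Z+\m W)/2$ \cite[Section 4.1]{Bha07}. Since compounds preserve
products and positive definite square roots, $C(\m Z\#\m W)=C(\m Z)\#C(\m W)$. With
$\m\Pi_jC(\m B)\m\Pi_j\succeq\m 0$ this gives
\[ f_j(\m Z\#\m W)\le\tfrac12\left(f_j(\m Z)+f_j(\m W)\right). \]

Let $\m D_i$ be the diagonal matrix with $-1$ in positions $i$ and $k+i$, and $1$ elsewhere. From
$\m D_i\m B\m D_i=\m B$ follows that $\m D_i\m Z\m D_i$ satisfies (\ref{e_Z}) and has the same
values $f_j$ as $\m Z$. Hence $\m Z'\equiv\m Z\#(\m D_i\m Z\m D_i)$ satisfies (\ref{e_Z}) and
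$f_j(\m Z')\le f_j(\m Z)$. It is block diagonal, and its blocks have determinants $a^k$ and $b^k$.
It commutes with $\m D_i$, and with every $\m D_{i'}$ that commutes with $\m Z$.

Replace $\m Z$ by $\m Z'$ for $i=1,\dots,k$ in turn. The final matrix $\hat{\m Z}$ is block diagonal
and commutes with all $\m D_i$, so it is diagonal. Set
$\hat{\m A}\equiv\hat{\m Z}^{1/2}\m B\hat{\m Z}^{1/2}$.
\end{proof}

\begin{theorem}\label{t_avg}
Let $\m A\in\real^{2k\times2k}$ be symmetric positive semidefinite, with $a$ and $b$ as in
(\ref{e_ab}). Then
\begin{equation}\label{e_avg}
\mu_j(\m A)\ge a^{k-j}\,b^j\,\phi_{k,j}(\theta)^j,\qquad 1\le j\le k,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\m A\succeq\m I$, and $\theta=(a+b-1)/(ab)$;
\item[(ii)] $\m A$ is nonsingular with $\kappa_2(\m A)\le\kappa^2$, and
$\theta=(a+b)^2/\left(ab\,(\kappa+1/\kappa)^2\right)$;
\item[(iii)] $\theta=0$.
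\end{enumerate}
\end{theorem}

\begin{proof}
We have $\theta\le1$, in case (i) because $1-\theta=(1-1/a)(1-1/b)$, and in case (ii) because
$\kappa^{-2}\le b/a\le\kappa^2$. Case (iii) follows from case (ii), applied to $\m A+\epsilon\m I$
with $\epsilon\to0$.

In cases (i) and (ii), Lemma~\ref{l_dec} lets us assume that $\m A$ is a direct sum of $k$ matrices
of order two, with diagonal entries $a_i,b_i$ and determinants $d_i$. Then $a$ and $b$ are the
geometric means of the $a_i$ and of the $b_i$. With $[x^py^q]$ denoting a coefficient,
\begin{equation}\label{e_coef}
\binom kj^2\mu_j(\m A)=[x^{k-j}y^j]\prod_{i=1}^k(1+a_ix+b_iy+d_ixy).
\end{equation}
Exactly $\binom kj\binom jr\binom{k-j}r$ terms of this coefficient contain $r$ of the factors
$d_i$. Hence
\begin{equation}\label{e_hom}
[x^{k-j}y^j](1+ax+by+\theta ab\,xy)^k=\binom kj^2a^{k-j}b^j\phi_{k,j}(\theta)^j.
\end{equation}

\paragraph{Case (ii)}
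Let $d$ be the geometric mean of the $d_i$. By symmetry, the terms in (\ref{e_coef}) with $r$
factors $d_i$ have geometric mean $a^{k-j-r}b^{j-r}d^r$, and their arithmetic mean is at least as
large. So it suffices to show $d\ge\theta ab$. The two eigenvalues of the $i$th summand have sum
$a_i+b_i$, product $d_i$, and ratio at most $\kappa^2$. Therefore
$d_i\ge(a_i+b_i)^2/(\kappa+1/\kappa)^2$. Now use $\prod_i(a_i+b_i)^{1/k}\ge a+b$.

\paragraph{Case (i)}
Both eigenvalues of each summand are at least one, so $d_i\ge a_i+b_i-1\ge1$. We lower
(\ref{e_coef}) by setting $d_i=a_i+b_i-1$, and call the result $F$. The $i$th factor becomes
\[ (1-xy)+a_i\,x(1+y)+b_i\,y(1+x). \]
We claim that $F$ does not increase when $(a_1,b_1)$ and $(a_2,b_2)$ are both replaced by
$(\sqrt{a_1a_2},\sqrt{b_1b_2})$. In the product of the first two factors, the terms that change are
\[ (a_1+a_2)(1-xy)x(1+y)+(b_1+b_2)(1-xy)y(1+x)+(a_1b_2+a_2b_1)\,xy(1+x)(1+y), \]
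and none of the three scalar coefficients increases. Let $P_{p,q}\ge0$ be the coefficient of
$x^py^q$ in the product of the other $k-2$ factors. The claim follows if
\begin{equation}\label{e_P}
P_{p,q}\ge P_{p-1,q-1}\qquad\text{whenever}\quad p+q\in\{k-2,k-1\}.
\end{equation}
Fix the factors that contribute $a_ix$, and those that contribute $b_iy$, to a term of
$P_{p-1,q-1}$. The remaining $N$ factors contribute $1$ or $d_ixy$. Together they contribute an
elementary symmetric function $e_{r-1}$ of their values $d_i$ to $P_{p-1,q-1}$, and $e_r$ to
$P_{p,q}$. Here $r\ge1$, and counting degrees gives $2r\in\{N,N+1\}$. From $d_i\ge1$ follows
$re_r\ge(N-r+1)e_{r-1}\ge re_{r-1}$. This proves (\ref{e_P}) and the claim.

The values $a_i,b_i\ge1$ with geometric means $a$ and $b$ form a compact set. Among the minimizers
of $F$ on this set, choose one that minimizes $\sum_i(a_i+b_i)$. If two pairs $(a_i,b_i)$ were
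different, the replacement would lower this sum without increasing $F$. Hence all pairs equal
$(a,b)$, and (\ref{e_hom}) applies.
\end{proof}

Corollary~\ref{c_out} translates Theorem~\ref{t_avg} to the output of the algorithm.

\begin{corollary}\label{c_out}
Let $\cS\ne\cS^*$ be an output of Algorithm~\ref{alg_R}, $\cC\equiv\cS\cap\cS^*$, and
$k'\equiv k-|\cC|$. Define
\[ a\equiv\left(\frac{\vol(\m X_\cS)}{\vol(\m X_\cC)}\right)^{2/k'},\qquad
b\equiv\left(\frac{\vol(\m X_{\cS^*})}{\vol(\m X_\cC)}\right)^{2/k'},\qquad\text{so that}\quad
\operatorname{err}(\cS)=\frac{k'}2\log\frac ba. \]
Then $b\,\phi_{k,R}(\theta)\le\eta^2a$ holds with $\theta=0$. If $\rank(\m X)=n$, it also holds with
$\theta$ from Theorem~\ref{t_avg}(i) when $\sigma_n(\m X)\ge1$, and with $\theta$ from
Theorem~\ref{t_avg}(ii) when $\kappa_2(\m X)\le\kappa$.
\end{corollary}

\begin{proof}
Project the columns in $\cS-\cC$ and in $\cS^*-\cC$ onto $\range(\m X_\cC)^\perp$, and let $\m A$
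be their Gram matrix, of order $2k'$. Its principal minors equal
$\vol(\m X_{\cC\cup\cT})^2/\vol(\m X_\cC)^2$. If $\rank(\m X)=n$, then $\m A^{-1}$ is a principal
submatrix of the inverse Gram matrix of $\m X_{\cS\cup\cS^*}$, so the eigenvalues of $\m A$ lie in
$[\sigma_n(\m X)^2,\sigma_1(\m X)^2]$.

Let $j\equiv\min\{R,k'\}$. Since $\cS$ admits no swap, $\mu_j(\m A)\le\eta^{2j}a^{k'}$.
Theorem~\ref{t_avg} implies $b\,\phi_{k',j}(\theta)\le\eta^2a$. At last,
$\phi_{k',j}\ge\phi_{k,R}$, by Lemma~\ref{l_phi} if $j=R$, and because $\phi_{k',k'}=1$ otherwise.
\end{proof}

\subsection{Extremal matrices}\label{s_con}
For $a,b>0$, $0<\theta\le1$, and an orthogonal matrix $\m Q\in\real^{k\times k}$, define
\begin{equation}\label{e_X}
\m X\equiv\begin{bmatrix}\sqrt a\,\m I&\sqrt{b(1-\theta)}\,\m Q\\ \m 0&\sqrt{b\theta}\,\m I\end{bmatrix}
\in\real^{2k\times2k},\qquad\cS_0\equiv\{1,\dots,k\}.
\end{equation}
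The squared singular values of $\m X$ are the roots of $z^2-(a+b)z+\theta ab$. Thus
$\sigma_n(\m X)=1$ if $a,b\ge1$ and $\theta$ is as in Theorem~\ref{t_avg}(i), and
$\kappa_2(\m X)=\kappa$ if $\theta$ is as in Theorem~\ref{t_avg}(ii). The leading $k$ columns have
volume $a^{k/2}$, and the trailing $k$ columns have volume $b^{k/2}$.

Let $\cT$ arise from $\cS_0$ by swapping the leading columns $\cI$ for the trailing columns $\cJ$,
where $|\cI|=|\cJ|=j$. Projecting out the columns in $\cS_0-\cI$ gives
\begin{equation}\label{e_swap}
\frac{\vol(\m X_\cT)^2}{\vol(\m X_{\cS_0})^2}=\left(\frac ba\right)^jg_{\cI\cJ},\qquad
g_{\cI\cJ}\equiv\det\left(\theta\m I+(1-\theta)\m Q_{\cI\cJ}^T\m Q_{\cI\cJ}\right).
\end{equation}
By (\ref{e_trace}) with $\m G=\diag(\m I,\m Q)$, the mean of $g_{\cI\cJ}$ does not depend on $\m Q$.
For $\m Q=\m I$ we have $g_{\cI\cJ}=\theta^{|\cJ-\cI|}$. So the mean is always
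$\phi_{k,j}(\theta)^j$, and (\ref{e_avg}) holds with equality for $\m A=\m X^T\m X$.

Lemma~\ref{l_Q} chooses $\m Q$ so that no $g_{\cI\cJ}$ is much larger than the mean.

\begin{lemma}\label{l_Q}
If $\sqrt k\,\m Q$ is a Hadamard matrix, then $g_{\cI\cJ}=\phi_{k,1}(\theta)$ whenever
$|\cI|=|\cJ|=1$.

For every $k\ge3$ and $0<\theta\le1$ there is an orthogonal $\m Q$ such that
\[ g_{\cI\cJ}^{1/j}\le e^\delta\phi_{k,R}(\theta)\quad\text{for all}\quad 1\le j=|\cI|=|\cJ|\le R,
\qquad\text{where}\quad\delta\equiv\sqrt{\frac{72\log k}{(k-2)\theta}}. \]
With this $\m Q$, the set $\cS_0$ is an output of Algorithm~\ref{alg_R} for (\ref{e_X}) if
$e^\delta b\,\phi_{k,R}(\theta)\le\eta^2a$.
\end{lemma}

\begin{proof}
The first statement follows from $q_{ij}^2=1/k$.

For the second, draw $\m Q$ from the Haar measure on $SO(k)$. A function $F$ with Lipschitz
constant $L$ in the Frobenius norm satisfies \cite[Theorem 5.17]{Meckes}
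\[ \mathbb P\{F(\m Q)\ge\mathbb EF(\m Q)+t\}\le\exp\left(-(k-2)t^2/(24L^2)\right). \]
Take $F=\log g_{\cI\cJ}$. The Haar measure is invariant under signed permutations with determinant
one, so all $g_{\cI\cJ}$ with the same $j$ have the same expectation $\phi_{k,j}(\theta)^j$.
Jensen's inequality and Lemma~\ref{l_phi} imply $\mathbb EF\le j\log\phi_{k,R}(\theta)$.

As a function of an arbitrary $j\times j$ matrix with singular values $s_i$, the gradient of $F$ has
singular values $2(1-\theta)s_i/(\theta+(1-\theta)s_i^2)\le\theta^{-1/2}$. Hence $L^2\le j/\theta$.
With $t=j\delta$, each pair $\cI,\cJ$ fails with probability at most $k^{-3j}$. There are at most
$k^{2j}$ pairs for each $j$, and $\sum_{j\ge1}k^{-j}<1$.

The last statement follows from (\ref{e_swap}).
\end{proof}

\section{Log-volume for full column-rank matrices}\label{s_full}
We determine the worst-case relative error (Section~\ref{s_rel}), and the worst-case absolute error
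for a given condition number (Section~\ref{s_abs}).

\subsection{Relative error}\label{s_rel}
\begin{definition}\label{d_E}
Let $E^*_{k,R}$ be the smallest number such that
\[ \operatorname{err}(\cS)\le E^*_{k,R}\,\log\vol(\m X_{\cS^*}) \]
for all $\m X$ with $\rank(\m X)=n$ and $\sigma_n(\m X)\ge1$, and all outputs $\cS$ of
Algorithm~\ref{alg_R} with $\eta=1$.

Given a function $\phi$, call a pair $(a,b)$ \emph{feasible} if $1<a\le b$ and
$b\,\phi\left(\frac{a+b-1}{ab}\right)\le a$, and set
\[ E(\phi)\equiv\sup\left\{1-\frac{\log a}{\log b}:\ (a,b)\text{ is feasible}\right\}. \]
\end{definition}

Other full column-rank matrices are covered by passing to $\m X/\sigma_n(\m X)$, as in
\cite[Corollary 5.2]{IS26}. Theorem~\ref{t_rel} below refines the bound from submodularity, and does
not require $R$ to divide $k$.

\begin{theorem}\label{t_rel}
For $1\le R<k$,
\[ E^*_{k,R}\le E(\phi_{k,R})\le\frac{k-R}{2k-R}. \]
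\end{theorem}

\begin{proof}
Let $\operatorname{err}(\cS)>0$, and take $1\le a<b$ from Corollary~\ref{c_out}. Then
$b\,\phi_{k,R}(\theta)\le a$ with $\theta=(a+b-1)/(ab)$. This rules out $a=1$, where $\theta=1$.
So $(a,b)$ is feasible, and $\vol(\m X_\cC)\ge1$ implies
\[ \operatorname{err}(\cS)=\left(1-\frac{\log a}{\log b}\right)\frac{k'}2\log b
\le E(\phi_{k,R})\log\vol(\m X_{\cS^*}). \]
Every feasible pair has $\theta>1/a$. From (\ref{e_phi}) follows $b/a<a^{1-R/k}$, that is,
\begin{equation}\label{e_strict}
1-\frac{\log a}{\log b}<\frac{k-R}{2k-R}.\qedhere
\end{equation}
\end{proof}

Theorem~\ref{t_one} gives the best constant for Gu-Eisenstat QR.

\begin{theorem}\label{t_one}
For $k\ge2$,
\begin{equation}\label{e_one}
E(\phi_{k,1})=\max_{a>1}\left(1-\frac{\log a}{\log\left(1+\frac{ka(a-1)}{a+k-1}\right)}\right)
<\frac{k-1}{2k-1}.
\end{equation}
If a Hadamard matrix of order $k$ exists, then $E^*_{k,1}=E(\phi_{k,1})$, and a $2k\times2k$ matrix
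attains this error. As $k\to\infty$,
\begin{equation}\label{e_asy}
E(\phi_{k,1})=\frac12-\frac{1+o(1)}{\sqrt k\,\log k}.
\end{equation}
\end{theorem}

\begin{proof}
With $\phi_{k,1}(\theta)=\theta+(1-\theta)/k$, a pair $1<a\le b$ is feasible if and only if
$b\le1+ka(a-1)/(a+k-1)$. The expression to be maximized in (\ref{e_one}) is positive, and tends to
zero as $a\to1$ and as $a\to\infty$. So the maximum is attained, and (\ref{e_strict}) gives the
strict inequality.

Insert a maximizing pair, $\theta=(a+b-1)/(ab)$, and $\m Q=\m H/\sqrt k$ into (\ref{e_X}). Then
$\sigma_n(\m X)=1$, and $\cS_0$ admits no swap by (\ref{e_swap}) and Lemma~\ref{l_Q}. Since
$\vol(\m X_{\cS^*})\ge b^{k/2}$, the relative error of $\cS_0$ is at least $1-\log a/\log b$.

The expansion (\ref{e_asy}) is derived in Appendix~\ref{a_asy}.
\end{proof}

\begin{example}\label{ex_8}
Let $k=8$, $R=1$, and let $\m H$ be a Hadamard matrix of order $8$. The pair $a=7$, $b=25$ gives
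\[ \m X=\frac1{\sqrt7}\begin{bmatrix}7\,\m I&\sqrt{18}\,\m H\\ \m 0&\sqrt{31}\,\m I\end{bmatrix}
\in\real^{16\times16}, \]
with singular values $1$ and $\sqrt{31}$. Any single swap multiplies the squared volume of the
leading eight columns by $(18+31)/49=1$. So these columns are an output, with a relative error of at
least $1-\log7/\log25>.39$. For $k=8$, the relative error of column pivoting never exceeds
$(7/8)^8<.35$ \cite[Theorem 4.1]{IS26}.
\end{example}

Theorem~\ref{t_lim} shows that the first bound in Theorem~\ref{t_rel} is asymptotically sharp for
swaps of every size.

\begin{theorem}\label{t_lim}
If $k\to\infty$ and $R/k\to\alpha\in[0,1]$, then both $E^*_{k,R}$ and $E(\phi_{k,R})$ converge to
$E(\Phi_\alpha)$, with $\Phi_\alpha$ from Lemma~\ref{l_phi}. In particular, $E^*_{k,R}\to\frac12$ if
$R=o(k)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t_rel}, it suffices to bound $E^*_{k,R}$ from below and $E(\phi_{k,R})$ from above.

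\paragraph{Lower bound}
Let $(a,b)$ be feasible for $\Phi_\alpha$, and let $a<a'<b$. The value
$\theta'\equiv1-(1-1/a')(1-1/b)$ is smaller than $(a+b-1)/(ab)$, so
$b\,\Phi_\alpha(\theta')\le a<a'$. Apply Lemma~\ref{l_Q} with $\theta'$. Since $\delta\to0$, we have
$e^\delta b\,\phi_{k,R}(\theta')\le a'$ for large $k$. Then $\cS_0$ is an output for the matrix
(\ref{e_X}) with parameters $a',b,\theta'$, and $E^*_{k,R}\ge1-\log a'/\log b$. Let $a'\to a$.

\paragraph{Upper bound}
A pair $1<a\le b$ is feasible for $\Phi_0$ if and only if $b\le a^2-a+1$. Hence
$E(\Phi_0)=\frac12$, and Theorem~\ref{t_rel} settles the case $\alpha=0$.

Let $\alpha>0$, and assume $\limsup E(\phi_{k,R})>0$. Along a subsequence, choose pairs $(a_k,b_k)$
that are feasible for $\phi_{k,R}$ and for which $1-\log a_k/\log b_k$ tends to this limit superior.
From $\phi_{k,R}(\theta)\ge\theta$ and $\phi_{k,R}(\theta)\ge\binom kR^{-1/R}\ge R/(ek)$ follows
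\[ b_k\le a_k^2-a_k+1,\qquad b_k\le(ek/R)\,a_k. \]
So $\log a_k/\log b_k$ would tend to one along any subsequence with $a_k\to1$ or $a_k\to\infty$.
Hence a subsequence converges to a pair with $1<a\le b<\infty$. This pair is feasible for
$\Phi_\alpha$, because the monotone functions $\phi_{k,R}$ converge to the continuous function
$\Phi_\alpha$.
\end{proof}

\begin{example}\label{ex_5}
Let $\alpha=1/5$. With $\nu=4$ and $r=1/3$, (\ref{e_Phi}) gives
\[ 1/\Phi_{1/5}(16/91)=\tfrac73\left(\tfrac{13}{12}\right)^4>3.2138. \]
The pair $a=7.22$, $b=23.2$ is feasible, since $(a+b-1)/(ab)<.1757<16/91$ and $b/a<3.2133$. Hence
$E(\Phi_{1/5})\ge1-\log7.22/\log23.2>.371$.
\end{example}

The value $E^*_{k,R}$ is non-increasing in $R$. Thus, for large $k$, a set that cannot be improved by
swapping up to one fifth of its columns can still have a larger relative error than column pivoting
has on any matrix with $\sigma_n(\m X)\ge1$.

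\begin{remark}\label{r_start}
The lower bounds in this section rely on the arbitrary start. If Algorithm~\ref{alg_R} starts from
the columns chosen by column pivoting, it inherits the bound $1/e$ of \cite[Theorem 4.1]{IS26}.
By Example~\ref{ex_5}, this start strictly improves the worst-case relative error when $k$ is large
and $R\le k/5$.
\end{remark}

\subsection{Absolute error}\label{s_abs}
Let $1\le\eta<\kappa$. The function
\[ \theta_\kappa(\rho)\equiv\frac{(1+\rho)^2}{\rho\,(\kappa+1/\kappa)^2},\qquad1\le\rho\le\kappa^2, \]
increases from $4/(\kappa+1/\kappa)^2$ to $1$. So $\rho\,\phi_{k,R}(\theta_\kappa(\rho))$ is strictly
increasing, and takes the value $\eta^2$ at a unique point $\rho_{k,R}\in[1,\kappa^2]$.
Theorem~\ref{t_kappa} below shows that this point determines the worst case.

\begin{theorem}\label{t_kappa}
Let $1\le\eta<\kappa$, $\rank(\m X)=n$, and $\kappa_2(\m X)\le\kappa$. Every output $\cS$ of
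Algorithm~\ref{alg_R} satisfies
\begin{equation}\label{e_kappa}
\operatorname{err}(\cS)\le\frac k2\log\rho_{k,R}\le\frac k2\log\left(\eta(\kappa+1/\kappa)-1\right).
\end{equation}
The first bound is attained if $R=1$ and a Hadamard matrix of order $k$ exists. For all $k\ge3$ and
$1\le R<k$, some matrix with condition number $\kappa$ has an output with
\[ \operatorname{err}(\cS)\ge\frac k2\left(\log\rho_{k,R}-\delta_\kappa\right),\qquad
\delta_\kappa\equiv(\kappa+1/\kappa)\sqrt{\frac{18\log k}{k-2}}. \]
If $\kappa$ and $\eta$ are fixed and $R=o(k)$, then $\rho_{k,R}\to\eta(\kappa+1/\kappa)-1$.
\end{theorem}

\begin{proof}
In Corollary~\ref{c_out} we have $1\le b/a\le\kappa^2$ and $\theta=\theta_\kappa(b/a)$. Hence
$b/a\le\rho_{k,R}$, which gives the first bound. From (\ref{e_phi}) follows
\[ \eta^2-\kappa^2R/k\le\frac{(1+\rho_{k,R})^2}{(\kappa+1/\kappa)^2}\le\eta^2, \]
which gives the second bound and the limit.

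For the examples, use (\ref{e_X}) with $a=1$ and $\theta=\theta_\kappa(b)$. In the Hadamard case take
$b=\rho_{k,R}$. Otherwise take $b=e^{-\delta_\kappa}\rho_{k,R}$, where we may assume $b\ge1$ because
errors are non-negative. Lemma~\ref{l_Q} applies with $\delta\le\delta_\kappa$, and
$e^\delta b\,\phi_{k,R}(\theta_\kappa(b))\le\eta^2$. In both cases $\cS_0$ is an output with error at
least $\frac k2\log b$.
\end{proof}

For large $k$, inserting $\vol(\m X_{\cS^*}/\sigma_n(\m X))\le\kappa^k$ into
\cite[Corollary 5.2 and Theorem 5.3]{IS26} gives about $\frac k2\log(\eta\kappa)$.
Theorem~\ref{t_kappa} shows that this is nearly optimal for a large fixed $\kappa$. For $\eta=1$ and
$\kappa$ close to one, however, the error is at most $\frac k2(\kappa-1)^2$.

\section{Log-volume for general matrices}\label{s_gen}
We determine the worst-case absolute error without any assumption on the singular values
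(Theorem~\ref{t_gen}), and then transfer all bounds to principal submatrices (Remark~\ref{r_spd}).

Let $G_{k,R}$ be the supremum of $\operatorname{err}(\cS)$ over all matrices of rank at least $k$, and
all outputs $\cS$ of Algorithm~\ref{alg_R} with $\eta=1$. Let $D_j$ be the largest determinant of a
matrix in $\{\pm1\}^{j\times j}$, and
\[ \Delta_R\equiv\max_{1\le j\le R}D_j^{2/j}. \]
For instance, $\Delta_1=1$, $\Delta_2=2$, $\Delta_3=4^{2/3}$, and $\Delta_4=4$. Hadamard's inequality
implies $\Delta_R\le R$. Hadamard matrices exist in all orders $2^i$, and in all orders $2(p+1)$ with
$p$ an odd prime \cite{Paley}. By the prime number theorem with its classical error term, the largest
such order $k_0\le k$ satisfies
\begin{equation}\label{e_paley}
k-k_0=o(k/\log k).
\end{equation}
In particular, $\Delta_R/R\to1$ as $R\to\infty$.

Lemma~\ref{l_low} below says that, apart from a term of low rank, a matrix with bounded minors is on
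average hardly larger than a sign matrix divided by $\sqrt{\Delta_R}$.

\begin{lemma}\label{l_low}
For every $\zeta>0$ there is a constant $c_\zeta$ with the following property. If all minors of
$\m T\in\real^{k\times k}$ of order at most $R$ lie in $[-1,1]$, then some matrix $\m L$ satisfies
\[ \rank(\m L)\le e^{c_\zeta R},\qquad\|\m T-\m L\|_F\le(1+\zeta)\,k/\sqrt{\Delta_R}. \]
\end{lemma}

\begin{proof} See Appendix~\ref{a_low}. \end{proof}

\begin{theorem}\label{t_gen}
For all $1\le R<k$ we have $G_{k,R}\le\frac k{2R}\log\binom kR$. As $k\to\infty$,
\begin{align}
G_{k,R}&=\frac k{2R}\log\binom kR+o(k)&&\text{if }R/\log k\to\infty,\label{e_large}\\
G_{k,R}&=\frac k2\log\frac k{\Delta_R}+o(k)&&\text{if }R/\log k\to0.\label{e_small}
\end{align}
Both expansions remain valid if the supremum is restricted to $k\times2k$ matrices, and
Algorithm~\ref{alg_R} starts from the columns chosen by QR with column pivoting.
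\end{theorem}

\begin{proof}
The first bound is Corollary~\ref{c_out} with $\theta=0$.

\paragraph{Step 1: From minors to examples}
Suppose that all minors of $\m T\in\real^{k\times k}$ of order at most $R$ lie in $[-1,1]$. Let
\[ \m X\equiv\diag(\omega,\omega^2,\dots,\omega^k)\begin{bmatrix}\m I&(1-1/k)\m T\end{bmatrix},
\qquad\omega\equiv1/k. \]
A swap of $j$ columns multiplies the volume of $\m X_{\cS_0}$ by the modulus of a minor of
$(1-1/k)\m T$ of order $j$. So $\cS_0$ admits no swap, and
$\operatorname{err}(\cS_0)\ge\log|\det\m T|-O(1)$. Column pivoting selects $\cS_0$. Indeed, in step
$i$ the residual of column $i$ has norm $\omega^i$, while the residuals of the trailing $k$ columns
have norm at most $\omega^i(1-\omega)/\sqrt{1-\omega^2}<\omega^i$.

\paragraph{Step 2: Lower bound in (\ref{e_large})}
Let $\epsilon\equiv\sqrt{(\log k)/R}\to0$, and take $\m Q$ from Lemma~\ref{l_Q} with
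$\theta=\epsilon R/k$. Then $\delta=O(\sqrt\epsilon)$, and
\[ \binom kR\phi_{k,R}(\theta)^R\le\sum_{i\ge0}\frac{(Rk\theta)^i}{(i!)^2}
\le e^{2\sqrt{Rk\theta}}=e^{2R\sqrt\epsilon}. \]
The singular values of $\m Q_{\cI\cJ}$ are at most one. Hence, for $j=|\cI|=|\cJ|\le R$,
\[ |\det\m Q_{\cI\cJ}|^{2/j}\le g_{\cI\cJ}^{1/j}\le1/\rho,\qquad
\rho\equiv e^{-\delta-2\sqrt\epsilon}\binom kR^{1/R}. \]
Apply Step~1 to $\m T=\sqrt\rho\,\m Q$, where $\log|\det\m T|=\frac k2\log\rho$.

\paragraph{Step 3: Lower bound in (\ref{e_small})}
Let $\m H$ be a Hadamard matrix of the order $k_0$ in (\ref{e_paley}). Apply Step~1 to
$\m T=\diag(\m H/\sqrt{\Delta_R},\m I)$. Its minors of order at most $R$ lie in $[-1,1]$ by the
definition of $\Delta_R$, and
\[ \log|\det\m T|=\frac{k_0}2\log\frac{k_0}{\Delta_R}=\frac k2\log\frac k{\Delta_R}+o(k). \]

\paragraph{Step 4: Upper bound in (\ref{e_small})}
Let $\cS$ be an output for any matrix $\m X$. Write $\m X_{\cS^*}=\m X_\cS\m T+\m N$ with
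$\m X_\cS^T\m N=\m 0$, and set $\m U\equiv(\m X_\cS^T\m X_\cS)^{-1}$ and $\m W\equiv\m N^T\m N$.

Replace the columns $\cI$ of $\m X_\cS$ by the columns $\cJ$ of $\m X_{\cS^*}$, where
$|\cI|=|\cJ|\le R$. The result either has a repeated column or arises from a swap of at most $R$
columns, so its volume is at most $\vol(\m X_\cS)$. Projection onto $\range(\m X_\cS)$ does not
increase this volume. Hence $|\det\m T_{\cI\cJ}|\le1$.

Column $i$ of $\m X_\cS$ has distance $u_{ii}^{-1/2}$ from the span of the other columns of
$\m X_\cS$, and column $j$ of $\m X_{\cS^*}$ has distance at least $w_{jj}^{1/2}$ from the same span.
Hence $u_{ii}w_{jj}\le1$. Scale $\m X$ so that $\max_iu_{ii}=1$. Then $\trace(\m U)\le k$ and
$\trace(\m W)\le k$. The matrix
\[ \m M\equiv\begin{bmatrix}\m U&-\m T\\ \m T^T&\m W\end{bmatrix}\qquad\text{has}\qquad
\det\m M=\det(\m U)\det(\m W+\m T^T\m U^{-1}\m T)=e^{2\operatorname{err}(\cS)}. \]
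The arithmetic-geometric mean inequality for its singular values gives
\[ e^{\operatorname{err}(\cS)/k}\le\frac{\|\m M\|_*}{2k}\le1+\frac{\|\m T\|_*}k. \]
Take $\m L$ from Lemma~\ref{l_low}, with $r\equiv\rank(\m L)$. The $r$ largest singular values of
$\m T$ sum to at most $\sqrt r\,\|\m T\|_F\le\sqrt r\,k$. By the Eckart-Young theorem, the others sum
to at most $\sqrt k\,\|\m T-\m L\|_F$. Thus
\[ e^{\operatorname{err}(\cS)/k}\le1+e^{c_\zeta R/2}+(1+\zeta)\sqrt{k/\Delta_R}. \]
For fixed $\zeta$ and $R=o(\log k)$, the first two terms are $k^{o(1)}$, while the last one is
$k^{1/2-o(1)}$. Since $\zeta>0$ is arbitrary, (\ref{e_small}) follows.
\end{proof}

For $R=2$, averaging bounds $e^{2\operatorname{err}(\cS)/k}$ by about $k/\sqrt2$, but the worst case
is about $k/2$. In general, Theorem~\ref{t_gen} implies
\[ e^{2G_{k,R}/k}=\begin{cases}(1+o(1))\,k/R&\text{if }R\to\infty\text{ and }R=o(\log k),\\
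(e+o(1))\,k/R&\text{if }R/\log k\to\infty\text{ and }R=o(k).\end{cases} \]
So the constant changes by a factor of $e$ as $R$ passes through the order $\log k$.

\begin{remark}\label{r_spd}
A symmetric positive semidefinite matrix $\m A=\m X^T\m X$ has $\det(\m A[\cS])=\vol(\m X_\cS)^2$.
Hence all bounds and examples for $\eta=1$ carry over to interchanges on principal submatrices, as in
strong rank-revealing Cholesky \cite{GuMir04}, \cite[Section 6]{IS26}. The relative errors for
$\m A\succeq\m I$ are unchanged, and the absolute errors are doubled, with $\kappa_2(\m A)\le\kappa^2$
in Theorem~\ref{t_kappa}.
\end{remark}

\section{Possible directions for future work}\label{s_future}
The bound of 50 percent for interchanges from an arbitrary start cannot be lowered by any constant
independent of $k$, unless a positive fraction of the columns is swapped at once.

Three cases are not settled here. First, Theorem~\ref{t_gen} does not determine the term of order $k$
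when $R$ is proportional to $\log k$. Second, for fixed $k$ we know $E^*_{k,R}$ exactly only if $R=1$
and $k$ is the order of a Hadamard matrix. Third, we have not determined the worst-case relative error
of $R$-interchanges that start from column pivoting (Remark~\ref{r_start}).

\appendix
\section{Deferred proofs}\label{s_app}
We prove Lemma~\ref{l_phi} (Section~\ref{a_phi}), the expansion (\ref{e_asy}) (Section~\ref{a_asy}),
and Lemma~\ref{l_low} (Section~\ref{a_low}).

\subsection{Proof of Lemma~\ref{l_phi}}\label{a_phi}
\paragraph{Step 1: Monotonicity}
Monotonicity in $\theta$ is clear. Fix $t>0$. Give weight $t$ to the elements $1,\dots,j$, and weight
one to $l$ further elements. Draw a subset of $l$ elements with probability proportional to the product
of its weights, and let $\pi_t(j,l)$ be the probability that it contains element~$1$. Exactly
$\binom ji\binom li$ subsets contain $i$ of the first $j$ elements. Hence $\pi_t(j,l)$ equals
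$t\,\frac{d}{dt}\log\phi_{j+l,j}(t)$, and
\begin{equation}\label{e_int}
\log\phi_{j+l,j}(\theta)=-\int_\theta^1\pi_t(j,l)\,\frac{dt}t.
\end{equation}
The events that two given elements belong to the subset are negatively correlated. This amounts to
Newton's inequality $e_{l-2}e_l\le e_{l-1}^2$ for the elementary symmetric functions of the other
weights. Conditioning on the absence of element $j\ge2$ produces the model with parameters $(j-1,l)$.
Conditioning on the presence of one of the $l$ further elements produces the model with parameters
$(j,l-1)$. Therefore
\[ \pi_t(j-1,l)\ge\pi_t(j,l)\ge\pi_t(j,l-1). \]
By (\ref{e_int}), $\phi_{j+l,j}(\theta)$ is non-decreasing in $j$ and non-increasing in $l$. With
$l=k-j$, this gives the monotonicity in $j$ and in $k$.

\paragraph{Step 2: Bounds}
The mean of $|\cJ-\cI|$ is $j(1-j/k)$, so Jensen's inequality gives the lower bound in (\ref{e_phi}).
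For the upper bound, expand
$\theta^{|\cJ-\cI|}=\prod_{i\in\cJ}\left(\theta+(1-\theta)1_{i\in\cI}\right)$, and use that $r$ given
indices all lie in $\cI$ with probability at most $(j/k)^r$.

\paragraph{Step 3: Limits}
For $\alpha\in\{0,1\}$ use (\ref{e_phi}). Otherwise let $h(x)\equiv-x\log x-(1-x)\log(1-x)$. The sum in
Definition~\ref{d_phi} has at most $k+1$ terms, so Stirling's formula gives
\[ \alpha\lim\log\phi_{k,j}(\theta)=\max_x\left(\alpha h\left(\frac x\alpha\right)
+(1-\alpha)h\left(\frac x{1-\alpha}\right)+x\log\theta\right)-h(\alpha), \]
where $0\le x\le\min\{\alpha,1-\alpha\}$. The function in parentheses is concave, and stationary where
$x^2=\theta(\alpha-x)(1-\alpha-x)$. There the right side equals
\[ \alpha\log\frac{\alpha^2}{\alpha-x}+(1-\alpha)\log\frac{(1-\alpha)^2}{1-\alpha-x}. \]
Substituting $x=\alpha(1-\alpha)(1-r)$ gives $\alpha-x=\alpha^2(1+\nu r)$ and
$1-\alpha-x=(1-\alpha)^2(1+r/\nu)$, hence (\ref{e_Phi}).\qed

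\subsection{Proof of the expansion (\ref{e_asy})}\label{a_asy}
For $b=1+ka(a-1)/(a+k-1)$ we have $\log b/\log a=2-\xi_1(a)-\xi_2(a)$, with the positive terms
\[ \xi_1(a)\equiv\frac{\log\left(1+\frac{a-1}k\right)}{\log a},\qquad
\xi_2(a)\equiv\frac{-\log\left(1-\frac{k-1}k\cdot\frac{a-1}{a^2}\right)}{\log a}. \]
The numerator of $\xi_1$ is a convex function of $\log a$ that vanishes at $a=1$, so $\xi_1$ is
non-decreasing. From $1-1/a\ge\log a/(1+\log a)$ follows $\xi_2(a)\ge1/(2a(1+\log a))$. Thus
$\xi_1+\xi_2$ is at least of order $k^{-1/3}/\log k$ outside the interval $k^{1/3}\le a\le k^{2/3}$.
Uniformly in this interval, with $a=\sqrt k\,e^y$,
\[ \xi_1(a)+\xi_2(a)=(1+o(1))\frac{a/k+1/a}{\log a}
=\frac{4+o(1)}{\sqrt k\log k}\cdot\frac{\cosh y}{1+2y/\log k}. \]
The last fraction has minimum $1-o(1)$. So $\xi\equiv\min_a(\xi_1+\xi_2)=(4+o(1))/(\sqrt k\log k)$, and
$E(\phi_{k,1})=1-1/(2-\xi)=\frac12-\frac\xi4+O(\xi^2)$.\qed

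\subsection{Proof of Lemma~\ref{l_low}}\label{a_low}
We need two auxiliary results. Shattered rows produce a large minor (Lemma~\ref{l_sh}), and a matrix
without shattered rows is close to one with few distinct columns (Lemma~\ref{l_ref}).

Let $\gamma>0$. A set of columns \emph{$\gamma$-shatters} the rows $\cI$ at $\m c\in\real^{\cI}$ if,
for every $\m s\in\{\pm1\}^{\cI}$, it contains a column $\m x$ with $s_i(x_i-c_i)\ge\gamma$ for all
$i\in\cI$. Rows of a matrix are $\gamma$-shattered if its columns $\gamma$-shatter them at some $\m c$.

\begin{lemma}\label{l_sh}
If $d$ rows of a matrix are $\gamma$-shattered, then it has a minor of order $d$ with modulus at least
$\gamma^dD_d$.
\end{lemma}

\begin{proof}
Restrict the columns to these rows. For every $\m y\in\real^d$, some column $\m x$ satisfies
$\m y^T(\m x-\m c)\ge\gamma\|\m y\|_1$. So the convex hull of the columns contains
$\m c+[-\gamma,\gamma]^d$, and the convex hull of the columns and their negatives contains
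$[-\gamma,\gamma]^d$. The latter hull contains $d$ vectors with determinant $\gamma^dD_d$. Since the
determinant is linear in each vector, its modulus is maximized by $d$ of the columns.
\end{proof}

\begin{lemma}\label{l_ref}
Let $0<p\le\epsilon\le1/4$, $d\ge1$, and $\tau\equiv(1+\epsilon)\gamma$. Let
$\m B\in[-2\tau,2\tau]^{k\times N}$ have no $d$ rows that are $\gamma$-shattered. Then there is
$\m L\in[-2\tau,2\tau]^{k\times N}$ with at most $\exp(c_0d\log^2(1/p))$ distinct columns, such that
$|b_{ij}-l_{ij}|\le\tau$ for all but $4pkN$ entries. The constant $c_0$ is absolute.
\end{lemma}

\begin{proof}
Call the multiples of $\epsilon\gamma$ in $[-2\tau,2\tau]$ \emph{levels}. There are at most $6/p$
levels. Row $i$ \emph{splits} a non-empty set $\cV$ of column indices if, for some level $z$, both sets
\[ \cV^{\pm}\equiv\{j\in\cV:\ \pm(b_{ij}-z)\ge\gamma\} \]
have at least $p|\cV|$ elements. We then use the smallest such level. Call $\cV$ \emph{pure} if at most
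$pk$ rows split it. Set $w\equiv\lceil8\log_2(1/p)\rceil\ge16$ and $\ell\equiv dw$.

We claim that every non-empty set $\cV_0$ has a pure subset with at least $p^\ell|\cV_0|$ elements.
Steps~1 and~2 assume the contrary.

\paragraph{Step 1: A tree with many leaves}
Draw rows independently and uniformly, and grow a binary tree from the root $\cV_0$. After each draw,
every leaf $\cV$ of depth below $\ell$ that is split by the new row receives the children $\cV^\pm$.
All nodes have at least $p^\ell|\cV_0|$ elements, so none is pure.

Follow a path from the root, choosing children by a fair coin. Until the path reaches depth $\ell$, each
draw extends it with conditional probability at least $p$. So it needs at most $\ell/p$ draws in
expectation. By Markov's inequality, it reaches depth $\ell$ within $t\equiv\lceil2\ell/p\rceil$ draws
with probability at least $1/2$. This probability is $2^{-\ell}$ times the expected number of nodes of
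depth $\ell$. Hence some tree has at least $2^{\ell-1}$ leaves, and uses a set $\cI_0$ of at most $t$
rows.

\paragraph{Step 2: Counting shattered sets}
Let $\chi(\cV)$ count the pairs $(\cI,\m c)$ such that $\cI\subset\cI_0$, the entries of $\m c$ are
levels, and $\cV$ $\gamma$-shatters $\cI$ at $\m c$. The empty pair shows $\chi(\cV)\ge1$.

Suppose that row $i\in\cI_0$ splits $\cV$ at level $z$. Pairs counted for $\cV^+$ or $\cV^-$ are also
counted for $\cV$. A pair with $i\in\cI$ has $c_i>z$ if it is counted for $\cV^+$, and $c_i<z$ if it is
counted for $\cV^-$. So a pair counted for both has $i\notin\cI$. Extending it by row $i$ with $c_i=z$
gives a pair that is counted for $\cV$, but for neither child. Thus
$\chi(\cV)\ge\chi(\cV^+)+\chi(\cV^-)$, and $\chi(\cV_0)$ is at least the number of leaves. With
$d\le t\le3dw/p$ this gives
\[ 2^{(w-1)d}\le2^{\ell-1}\le\chi(\cV_0)\le\sum_{r<d}\binom tr\left(\frac6p\right)^r
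\le\left(\frac{6et}{pd}\right)^d\le\left(\frac{18ew}{p^2}\right)^d. \]
From $p^{-2}\le2^{w/4}$ follows $2^{3w/4-1}\le18ew$, which is false for $w\ge16$. This proves the claim.

\paragraph{Step 3: The approximation}
Remove pure sets as in the claim, one after another, until fewer than $pN$ columns remain. Each removed
set has at least $p^{\ell+1}N$ elements, so there are at most $p^{-\ell-1}$ of them.

Let $\cV$ be a removed set, and let row $i$ not split $\cV$. Among the entries $b_{ij}$ with $j\in\cV$,
let $x$ be the $\lceil p|\cV|\rceil$-th smallest, and $y$ the $\lceil p|\cV|\rceil$-th largest. Then
$y-x<2\tau$, since otherwise $[x+\gamma,y-\gamma]$ would contain a level. Set $l_{ij}\equiv(x+y)/2$ for
all $j\in\cV$. Fewer than $2p|\cV|$ of these entries have $|b_{ij}-l_{ij}|>\tau$.

Set all other entries of $\m L$ to zero. There are at most $pkN$ of them in splitting rows, and at most
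$pkN$ in the remaining columns. The matrix $\m L$ has at most $p^{-\ell-1}+1$ distinct columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l_low}]
Fix $0<\epsilon\le1/4$, and define for $s\ge0$
\[ \gamma_s\equiv\frac{2^s(1+\epsilon)}{\sqrt{\Delta_R}},\qquad\tau_s\equiv(1+\epsilon)\gamma_s,
\qquad p_s\equiv\epsilon\,8^{-s}. \]
Let $s^*$ be the smallest $s\ge0$ with $\tau_s\ge1$. For $s<s^*$ we have $4^s<\Delta_R\le R$.

\paragraph{Step 1: No shattering}
Let $d_0\le R$ attain the maximum in the definition of $\Delta_R$. For $0<s<s^*$, let $d_s$ be the
smallest power of two with $d_s\ge R/4^s$, so that $D_{d_s}=d_s^{d_s/2}$. In all cases
\[ d_s\le\min\{R,\,2R/4^s\},\qquad\gamma_s^{d_s}D_{d_s}>1. \]
By Lemma~\ref{l_sh}, no $d_s$ rows of $\m T$ are $\gamma_s$-shattered.

\paragraph{Step 2: Refinement}
Set $\m L_{s^*}\equiv\m 0$. For $s=s^*-1,\dots,0$, group together the indices of equal columns of
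$\m L_{s+1}$. In each group, clip the entries of $\m T-\m L_{s+1}$ to the interval
$[-2\tau_s,2\tau_s]$. Subtracting a common column does not create shattered rows. Neither does clipping,
because in a shattered row, an entry at least $c_i+\gamma_s$ lies above the lower end of the interval
and so was not raised, and likewise an entry at most $c_i-\gamma_s$ was not lowered. Apply
Lemma~\ref{l_ref} to each group, with $\gamma_s$, $d_s$ and $p_s$, and add the results to $\m L_{s+1}$
to obtain $\m L_s$.

The number of distinct columns of $\m L\equiv\m L_0$, and hence its rank, is at most
\[ \exp\left(2c_0R\sum_{s\ge0}4^{-s}\log^2(8^s/\epsilon)\right), \]
where the series converges.

\paragraph{Step 3: Accuracy}
At most $4p_sk^2$ entries are exceptions in Lemma~\ref{l_ref} at stage $s$. The entries of
$\m T-\m L_{s^*}$ have modulus at most $1\le\tau_{s^*}$, and $\tau_{s+1}=2\tau_s$. By induction, an entry
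that is not an exception at any of the stages $s^*-1,\dots,s$ is not changed by clipping at these stages,
and has modulus at most $\tau_s$ in $\m T-\m L_s$. If an entry first becomes an exception at stage $s$,
then its modulus in $\m T-\m L$ is at most $\tau_{s+1}+\sum_{u\le s}2\tau_u\le6\cdot2^s\tau_0$.
Therefore
\[ \|\m T-\m L\|_F^2\le k^2\tau_0^2\left(1+144\sum_{s\ge0}4^sp_s\right)
=(1+\epsilon)^4(1+288\epsilon)\frac{k^2}{\Delta_R}. \]
Choose $\epsilon$ so small that $(1+\epsilon)^4(1+288\epsilon)\le(1+\zeta)^2$.
\end{proof}

\end{document}
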